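# The Limits of Completeness for CF-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction builds hypotheses from characteristic clauses, the subsumption-minimal consequences of a background theory and negated examples. Yamamoto, Ray and Inoue state that it is complete for all clausal theories, even when generalisation is confined to their γ-operator and anti-instantiation. We show that under their definition of subsumption, which has no length condition, this fails for a background theory of one definite clause. We then determine how far completeness extends under that definition. A production field given by a set of literals guarantees completeness iff none of these literals has two distinct variables. For an individual Datalog program, with hypotheses over its input predicates, completeness is $\Pi^0_2$-complete, already for predicates of arity at most two. For disjunctive Datalog programs whose internal predicates have arity at most one, it is decidable and 2NEXPTIME-hard. A length condition on subsumption restores completeness in general.

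**Keywords:** inverse entailment, CF-induction, characteristic clause, Datalog.

## 1 Introduction

Explanatory induction starts from a background theory $B$ and examples $E$, and looks for a hypothesis $H$ that is consistent with $B$ and satisfies $B\wedge H\models E$. Inverse entailment reads the last condition as $B\wedge\neg E\models\neg H$ and places an intermediate theory between the two sides. In CF-induction [9] this theory is called a *bridge formula*. It consists of instances of *characteristic clauses*, the subsumption-minimal consequences within a language bias called a *production field*.

Yamamoto, Ray and Inoue [18] reduced the passage from a bridge formula to a hypothesis to one deductive operator, followed by complementation and anti-instantiation. Their Theorem 7 states that every hypothesis is obtained in this way, up to equivalence. The argument assumes that every consequence is subsumed by a minimal one (see the proof of their Lemma 1). However, subsumption as defined there admits infinite chains of ever more general clauses. Consider

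$$B=\{e(X,Y)\wedge e(Z,Y)\wedge e(Z,W)\supset e(X,W)\},\qquad E=\{e(a,b)\}.\tag{1}$$

Here $E$ is itself a hypothesis. We shall see that no bridge formula exists, even without language bias, so no choice of generalisation operators can help.

In this paper we keep the definitions of [18] and establish three limits on completeness.

1. A production field $\langle\mathbf L\rangle$ guarantees completeness for all $B$ and $E$ iff every literal in $\mathbf L$ has at most one distinct variable (Theorem 1).
2. For a given Datalog program, with its goal as the example and hypotheses over its input predicates, completeness is $\Pi^0_2$-complete. The existence of a bridge formula is $\Sigma^0_1$-complete. Predicates of arity at most two suffice for both bounds (Theorem 3).
3. In the same setting, both problems are decidable if the internal predicates have arity at most one, even when disjunctive clauses are allowed (Theorem 5).

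The procedure can be repaired by a length condition on subsumption (Proposition 1). The second and third results are of interest regardless of this repair. They settle when one can decide whether a recursive query is an irredundant, possibly infinite, union of conjunctive queries.

Section 2 fixes the definitions. Section 3 classifies production fields, and Section 4 treats individual theories. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2 Background

### 2.1 Notation and Terminology

We use first-order logic without equality, over a language with infinitely many constants. A *clause* is a finite set of literals, read as their universally closed disjunction. A *clausal theory* is a finite set of clauses. The literal complementary to $l$ is written $\neg l$.

A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. It does so *properly* if, in addition, $D$ does not subsume $C$.

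The *complement* $\overline\Sigma$ of a clausal theory $\Sigma$ is the Skolemised clausal form of $\neg\Sigma$. For a ground theory $\Sigma=\{C_1,\dots,C_n\}$,

$$\overline\Sigma=\{\{\neg l_1,\dots,\neg l_n\}: l_i\in C_i\}\equiv\neg\Sigma .$$

### 2.2 CF-Induction

As in the theorems of [18], a *production field* $\mathcal P=\langle\mathbf L\rangle$ is given by a set $\mathbf L$ of literals closed under instantiation. We write $Th_{\mathcal P}(\Sigma)$ for the set of clauses $C\subseteq\mathbf L$ entailed by $\Sigma$. Those members that no other member properly subsumes form the set $Carc(\Sigma,\mathcal P)$ of *characteristic clauses* [8]. The *new* characteristic clauses are

$$NewCarc(B,\overline E,\mathcal P)=Carc(B\wedge\overline E,\mathcal P)-Carc(B,\mathcal P).$$

A *hypothesis* is a clausal theory $H$ without Skolem constants such that $B\wedge H$ is consistent, $B\wedge H\models E$, and $\neg l\in\mathbf L$ for each literal $l$ of $H$.

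**Definition 1 (Bridge formula [9,18]).** *A bridge formula is a finite set of instances of clauses in $Carc(B\wedge\overline E,\mathcal P)$ that includes an instance of a clause in $NewCarc(B,\overline E,\mathcal P)$.*

**Definition 2 (CF-induction with γ-operator [18]).** *A γ-step replaces one clause of a theory by finitely many supersets of it. A theory $H$ is derived if it is obtained as follows.*

- *Step 1. Choose a bridge formula $CC$.*
- *Step 2. Transform $CC$ into a theory $G$ by γ-steps.*
- *Step 3. Form $\overline G$.*
- *Step 4. Replace each clause of $\overline G$ by a clause of which it is an instance. The result $H$ must be consistent with $B$, contain no Skolem constant, and have the complements of its literals in $\mathbf L$.*

*CF-induction is complete for $B$, $E$ and $\mathcal P$ if every hypothesis is equivalent to a derived theory.*

If $H$ is derived from $CC$, then $CC\wedge H$ is unsatisfiable, because $CC\models G$ and $H\models\neg G$. Our proofs of incompleteness use nothing else about Steps 2–4. They therefore apply to any other choice of generalisers.

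## 3 Production Fields That Guarantee Completeness

We first isolate the assumption under which the argument of [18] works.

**Lemma 1.** *Suppose that every ground clause in $Th_{\mathcal P}(B\wedge\overline E)$ is subsumed by a clause in $Carc(B\wedge\overline E,\mathcal P)$. Then CF-induction is complete for $B$, $E$ and $\mathcal P$.*

*Proof.* Let $H$ be a hypothesis. By Herbrand's theorem, $B\wedge\overline E\wedge H'$ is unsatisfiable for some finite set $H'$ of ground instances of clauses of $H$. For each $D\in H$, add to $H'$ an instance $D^\circ$ that replaces the variables of $D$ by distinct constants not occurring in $H$. Put $G=\overline{H'}$. Then $G\subseteq Th_{\mathcal P}(B\wedge\overline E)$.

For each $C\in G$, choose an instance of a characteristic clause that is contained in $C$. Let $CC$ be the set of these instances. If none of the chosen characteristic clauses were new, we would have $B\models G$, contradicting the consistency of $B\wedge H$. Hence $CC$ is a bridge formula. Replacing each clause of $CC$ in turn by all its supersets in $G$ yields $G$.

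We need two facts about $\overline G$.

(a) Every $D\in H'$ contains a clause of $\overline G$. Indeed, from each clause of $G$ we may select the complement of a literal of $D$.

(b) Every $F\in\overline G$ contains a clause of $H'$. Otherwise, select from each clause of $H'$ a literal outside $F$. The complements of these literals form a clause of $G$ that contributes no literal to $F$, which is impossible.

Obtain $H^*$ from $\overline G$ by replacing the constants not occurring in $H$ by distinct variables. By (a), applied to $D^\circ$, each $D\in H$ is subsumed by a clause of $H^*$. By (b), each clause of $H^*$ is subsumed by a clause of $H$. Thus $H^*\equiv H$. Moreover, $H^*$ has no Skolem constants and its literals are instances of literals of $H$. The conditions of Step 4 therefore hold. □

We next analyse (1) in a form that applies to any literal with two variables. Let $l$ be a literal whose variables are exactly $X$ and $Y$. Write $e(s,t)$ for the complement of $l\{X/s,Y/t\}$. The literal $e(s,t)$ determines both $s$ and $t$.

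**Lemma 2.** *Suppose that $l\in\mathbf L$, and read $B$ and $E$ in (1) with this notation. Then $E$ is a hypothesis, but $NewCarc(B,\overline E,\mathcal P)=\emptyset$.*

*Proof.* Making every literal $e(s,t)$ true gives a model of $B\wedge E$, so $E$ is a hypothesis.

For a clause $C$, let $\Gamma_C$ be the bipartite graph with two vertices $s_L,s_R$ for every term $s$, and an edge between $s_L$ and $t_R$ whenever $\neg e(s,t)\in C$. By induction on the length of a path from $s_L$ to $t_R$, the $e$-literals along it entail $e(s,t)$ under $B$. In particular, writing $X_0=a$ and $Y_m=b$, the clause

$$Z_m=\{\neg e(X_i,Y_i):0\le i\le m\}\cup\{\neg e(X_{i+1},Y_i):0\le i<m\}$$

belongs to $Th_{\mathcal P}(B\wedge\overline E)$. The edges of its graph form a path of length $2m+1$ from $a_L$ to $b_R$.

Let $C\in Th_{\mathcal P}(B\wedge\overline E)$ with $B\not\models C$. Then $C$ is not a tautology, and it has no literal $e(s,t)$ with $s_L$ connected to $t_R$ in $\Gamma_C$. Define an interpretation on the algebra of all terms, variables included. Make $e(s,t)$ true iff $s_L$ is connected to $t_R$, and choose the remaining atoms so as to falsify the remaining literals of $C$. This interpretation satisfies $B$ and falsifies $C$. It must therefore satisfy $e(a,b)$.

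Consequently $\Gamma_C$ has a path from $a_L$ to $b_R$, say of length $2j+1$. Traversing its last edge three times shows that $Z_{j+1}$ subsumes $C$. Conversely, $C\theta\subseteq Z_{j+1}$ would give a walk of length $2j+1$ between two vertices at distance $2j+3$. Hence $Z_{j+1}$ properly subsumes $C$.

It follows that every clause of $Carc(B\wedge\overline E,\mathcal P)$ is entailed by $B$. Such a clause is also minimal in the smaller set $Th_{\mathcal P}(B)$, so it is not new. □

**Theorem 1 (Dichotomy).** *Let $\mathcal P=\langle\mathbf L\rangle$. CF-induction is complete for $\mathcal P$ and all $B$ and $E$ iff no literal in $\mathbf L$ contains two distinct variables. If some literal does, there are a one-clause theory $B$ and a ground unit example $E$ that have a hypothesis but no bridge formula.*

*Proof.* If a literal of $\mathbf L$ has at least two variables, identifying some of them gives a literal of $\mathbf L$ with exactly two. Lemma 2 then applies.

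Suppose that each literal of $\mathbf L$ has at most one variable, and let $C\in Th_{\mathcal P}(B\wedge\overline E)$ be ground. Let $F$ be the finite set of literals that have an instance in $C$ and no variable other than $X$. A clause $D\subseteq\mathbf L$ that subsumes $C$ splits into a ground part and one part for each variable. Each part is a renamed subset of $F$. Two such clauses with the same set of parts, up to renaming, subsume each other.

Hence the members of $Th_{\mathcal P}(B\wedge\overline E)$ that subsume $C$ fall into finitely many classes under mutual subsumption. One of them is properly subsumed by none of the others, and is therefore characteristic. Lemma 1 completes the proof. □

*Example 1.* Let $e$ be a binary predicate and let $\mathbf L$ contain all literals. In (1), the negated example $\neg e(a,b)$ is properly subsumed by the consequence

$$\neg e(a,Y)\vee\neg e(X,Y)\vee\neg e(X,b).$$

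This is properly subsumed by $Z_2$, and so on. Theorems 2, 4, 5 and 7 of [18] each imply that a bridge formula exists for this input, so they fail as stated. Soundness is unaffected.

Following Loveland [10], one may forbid a subsuming clause to be longer than the clause it subsumes.

**Proposition 1.** *Redefine $Carc(\Sigma,\mathcal P)$ as the set of $C\in Th_{\mathcal P}(\Sigma)$ not properly subsumed by a member of $Th_{\mathcal P}(\Sigma)$ with at most $|C|$ literals. Then CF-induction is complete for all $B$, $E$ and $\mathcal P=\langle\mathbf L\rangle$.*

*Proof.* Up to renaming, only finitely many clauses with at most $|C|$ literals subsume a given clause $C$. Thus every member of $Th_{\mathcal P}(\Sigma)$ is subsumed by a characteristic clause in the new sense. The proof of Lemma 1 applies unchanged. □

From now on we use the original definition again.

## 4 Deciding Completeness for a Given Theory

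Beyond the production fields of Theorem 1, completeness depends on the theory. Section 4.1 expresses it in terms of homomorphisms. Section 4.2 proves undecidability for binary predicates, and Section 4.3 proves decidability for unary internal predicates.

### 4.1 Programs and Minimal Structures

**Definition 3 (Program).** *A program is a clausal theory $B$ without constants or function symbols, together with a set of input predicates of positive arity and a nullary goal $g$. Every clause has a non-empty body and a non-empty head, and all its variables occur in the body. No input predicate occurs in a head. Predicates other than input predicates are internal.*

*A program is definite if every head is a single atom. It is monadic if every internal predicate has arity at most one.*

For a program we always take $E=\{g\}$ and the production field $\mathcal P_B$ of all negative literals with input predicates.

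A *structure* is a finite set of input atoms. Their arguments, the *elements*, are regarded as distinct constants. A *homomorphism* maps elements to elements and preserves atoms. We write $A'\to A$ if there is one from $A'$ to $A$, and $A+A'$ for the disjoint union. Put

$$K(B)=\{A: B\wedge A\models g\}.$$

Membership in $K(B)$ is decidable. If $A'\in K(B)$ and $A'\to A$, then $A\in K(B)$.

A member $A$ is *minimal* if $A'\in K(B)$ and $A'\to A$ imply $A\to A'$. We call $K(B)$ *founded* if every member receives a homomorphism from a minimal member. Equivalently, the query defined by $B$ is a union of conjunctive queries none of which contains another.

**Lemma 3.** *For a program $B$, a bridge formula exists iff $K(B)$ has a minimal member. CF-induction is complete iff $K(B)$ is founded.*

*Proof.* For a clause $C$ over $\mathcal P_B$, let $A_C$ be the structure of its atoms, with the argument terms as elements. For a structure $A$, let $C_A$ be the clause of its negated atoms, with the elements as distinct variables. Then $C_{A'}$ subsumes $C_A$ iff $A'\to A$.

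If $A_C\in K(B)$, then $B\wedge\neg g$ entails $C_{A_C}$ and its instance $C$. Otherwise, take a Herbrand model of $B\wedge\neg g\wedge A_C$ and extend it to all terms by making the additional atoms false. It remains a model, since every variable occurs in a body, and it falsifies $C$.

Thus the characteristic clauses of $B\wedge\neg g$ are, up to mutual subsumption, the clauses $C_A$ with $A$ minimal. All are new, because the interpretation that makes every atom true satisfies $B$. This proves the first claim. With Lemma 1, it also shows that foundedness implies completeness.

Conversely, every $A\in K(B)$ is a hypothesis when read as a set of ground unit clauses. Completeness gives a bridge formula inconsistent with $A$. The Herbrand interpretation $A$ then falsifies a characteristic clause, so a minimal structure maps to $A$. □

We use the following results on query containment.

**Theorem 2.**

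1. [4] *Given a definite program $B$ and a structure $Q$, it is decidable whether $Q\to A$ for all $A\in K(B)$.*
2. [1] *The same problem for monadic programs, with disjunction allowed, is 2NEXPTIME-hard.*
3. [1,6] *Given monadic programs $B_1,B_2$ with the same input predicates, it is decidable whether $K(B_1)\subseteq K(B_2)$.*

### 4.2 Definite Programs

The upper bounds rest on the fact that a single structure can be tested.

**Lemma 4.** *Given a definite program $B$ and $A\in K(B)$, it is decidable whether $A$ is minimal.*

*Proof.* We construct a definite program $B^A$. For each clause of $B$, take every map $\sigma$ from its variables to the elements of $A$ that sends its input atoms into $A$. Include a copy of the clause in which each internal atom $q(\vec X)$ is renamed $q_{\sigma(\vec X)}(\vec X)$. The goal remains $g$.

Let $A'\times A$ be the direct product. By induction on derivations, $q_{\vec a}(\vec b)$ follows from $B^A\wedge A'$ iff $q((b_1,a_1),\dots,(b_k,a_k))$ follows from $B\wedge(A'\times A)$. Hence $A'\in K(B^A)$ iff $A'\times A\in K(B)$.

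We claim that $A$ is minimal iff $A\to A'$ for all $A'\in K(B^A)$. If $A$ is minimal and $A'\times A\in K(B)$, then $A'\times A\to A$ gives $A\to A'\times A\to A'$. Conversely, let $A'\in K(B)$ and $A'\to A$. Then $A'\to A'\times A$, so $A'\in K(B^A)$, and the condition gives $A\to A'$. Theorem 2(1) decides the condition. □

For the lower bounds, let $\mathcal G$ be a grammar in Chomsky normal form with start symbol $N_0$ and language $L(\mathcal G)\subseteq\{0,1\}^+$. Put $M=\{0,1\}^+-L(\mathcal G)$. We build a program whose consequences can be generalised repeatedly until they spell a sufficiently long word of $M$.

The input predicates are $start$, $first$, $last$, $next$, $e_0$, $e_1$ and $e_\#$. The program $B_{\mathcal G}$ contains $e_c(X,Y)\supset q_N(X,Y)$ for each production $N\to c$, and $q_{N'}(X,Y)\wedge q_{N''}(Y,Z)\supset q_N(X,Z)$ for each production $N\to N'N''$. It also contains the following clauses, where $c\in\{0,1\}$:

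$$\begin{aligned}
start(X)&\supset ok(X),\\
ok(X)\wedge q_{N_0}(X,Y)\wedge e_\#(Y,Z)&\supset ok(Z),\\
ok(X)\wedge first(U)&\supset cmp(X,U),\\
cmp(X,U)\wedge e_c(X,Y)\wedge next(U,V)&\supset cmp(Y,V),\\
cmp(X,U)\wedge tail(U)\wedge e_\#(X,Y)&\supset ok(Y),\\
last(U)&\supset tail(U),\\
next(U,V)\wedge tail(V)&\supset tail(U),\\
ok(X)&\supset any(X),\\
any(X)\wedge e_c(X,Y)&\supset any(Y),\\
e_0(Y,Y)\wedge e_1(Y,Y)\wedge e_\#(Y,Y)&\supset loop(Y),\\
any(X)\wedge e_\#(X,Y)\wedge loop(Y)\wedge first(U)\wedge tail(U)&\supset g .
\end{aligned}$$

For $n\ge0$, call $w\in\{0,1\}^*$ *$n$-passable* if $w\in L(\mathcal G)$ or $|w|\le n$. A pair $(u,n)$ is *admissible* if $u=w_1\#\cdots w_k\#$ for some $k\ge1$ and binary words $w_i$, where $w_1,\dots,w_{k-1}$ are $n$-passable. Writing $u$ letter by letter as $c_1\cdots c_m$, define

$$\begin{aligned}
A_{u,n}={}&\{start(x_0)\}\cup\{e_{c_i}(x_{i-1},x_i):1\le i\le m\}\\
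&\cup\{e_0(x_m,x_m),\,e_1(x_m,x_m),\,e_\#(x_m,x_m)\}\\
&\cup\{first(y_0),\,last(y_n)\}\cup\{next(y_{i-1},y_i):1\le i\le n\}.
\end{aligned}$$

**Lemma 5.** *$K(B_{\mathcal G})$ has a minimal member iff $M\neq\emptyset$. It is founded iff $M$ is infinite.*

*Proof.* For a structure $A$, let $R(A)$ be the set of lengths of $next$-walks from a $first$-element to a $last$-element. Consider the least model of $B_{\mathcal G}\wedge A$.

The atom $q_{N_0}(x,y)$ holds iff a walk from $x$ to $y$ spells a word of $L(\mathcal G)$. The clauses for $cmp$ and $tail$ carry $ok$ along a walk spelling $w\#$ exactly when $|w|\le n$ for some $n\in R(A)$. So $ok(x)$ holds iff a walk from a $start$-element to $x$ spells a possibly empty sequence of words of these two kinds, each followed by $\#$. The goal requires one further arbitrary binary word, then a $\#$ leading to an element with all three loops, and $R(A)\ne\emptyset$. Taking the largest member of $R(A)$ that is used, we obtain

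$$A\in K(B_{\mathcal G})\iff A_{u,n}\to A\text{ for some admissible }(u,n).\tag{2}$$

We also have

$$A_{v,n'}\to A_{u,n}\iff n'=n\text{ and }u\text{ is a prefix of }v.\tag{3}$$

Indeed, the markers $first$ and $last$ force $n'=n$. The marker $start$ and uniqueness of successors force $x_i\mapsto x_{\min(i,|u|)}$. The loops then force $|v|\ge|u|$, and the first $|u|$ labels must agree. Under these conditions the map is a homomorphism.

By (2), every minimal member is homomorphically equivalent to some $A_{u,n}$ with $(u,n)$ admissible. By (2) and (3), such a structure is minimal iff $u$ has no proper extension $v$ with $(v,n)$ admissible. This holds iff its last word $w_k$ is not $n$-passable, that is, iff $w_k\in M$ and $|w_k|>n$. The pairs $(w\#,0)$ now give the first claim.

Suppose that $M$ is infinite and $(u,n)$ is admissible. If $A_{u,n}$ is not minimal, choose $w\in M$ longer than $n$. Then $(uw\#,n)$ is admissible, and its structure is minimal and maps to $A_{u,n}$. By (2), the class is founded.

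If $M$ is finite, let $n$ bound the lengths of its words. Then no minimal member maps to $A_{\#,n}$. □

**Theorem 3 (Undecidability).** *For definite programs, completeness of CF-induction is $\Pi^0_2$-complete, and the existence of a bridge formula is $\Sigma^0_1$-complete. Both lower bounds hold with a fixed production field and predicates of arity at most two.*

*Proof.* Lemmas 3 and 4 give the upper bounds.

From a deterministic Turing machine one can construct a context-free grammar for the words that are not accepting computation histories [7]. After coding the alphabet in binary, this gives a grammar $\mathcal G$ for which $M$ is in bijection with the set of accepted inputs. Non-emptiness of that set is $\Sigma^0_1$-complete, and its infinitude is $\Pi^0_2$-complete [15]. Apply Lemmas 3 and 5. □

Thus no recursively enumerable criterion captures exactly the programs for which CF-induction is complete. Knowing that it is complete does not bound the search either.

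**Corollary 1.** *Consider definite programs of arity at most two that have a hypothesis and for which CF-induction is complete. No computable function of the size of such a program $B$ bounds the length of a shortest clause in $Carc(B\wedge\neg g,\mathcal P_B)$.*

*Proof.* Apply the reduction to a machine that ignores its input, simulates a given machine on the empty tape, and accepts if the simulation halts. If it does not halt, there is no characteristic clause. If it halts, CF-induction is complete and $A_{\#,0}$ is a hypothesis. With a computable bound, Lemma 4 would distinguish the two cases by testing finitely many structures. □

### 4.3 Monadic Programs

Fix a monadic program $B$, possibly disjunctive, and write $K=K(B)$. We shall describe the minimal members of $K$ by a tree automaton.

A *section* of a homomorphism $h:A'\to A$ over $A_0\subseteq A$ is a homomorphism $s:A_0\to A'$ such that $h\circ s$ is the identity. Sections are injective. Call $A\in K$ *irreducible* if every $h:A'\to A$ with $A'\in K$ has a section over $A$.

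Irreducible structures are minimal. Conversely, let $A$ be the core of a minimal structure, that is, a smallest homomorphically equivalent substructure. Given $h:A'\to A$ with $A'\in K$, there is a homomorphism $k:A\to A'$. Every endomorphism of a core is an automorphism, so $k\circ(h\circ k)^{-1}$ is a section. It therefore suffices to describe the irreducible structures.

The *incidence graph* of a structure is the simple bipartite graph joining each atom to its arguments. Take the least equivalence relation on atoms that relates any two atoms on a common cycle. Its classes are the *blocks*. Joining each block to its elements gives a forest, since a cycle there would put atoms of different blocks on a cycle of the incidence graph. Thus each connected component of a structure has a *block tree*.

For $C\in B\cup\{\neg g\}$, let $in(C)$ be its set of input atoms and $rest(C)$ the clause of its internal literals. A *system* over a finite set $V$ is a set $S$ of pairs $(C,\sigma)$, where $\sigma$ maps the variables of such a clause $C$ to $V$. Let $str(S)$ be the union of the sets $\sigma(in(C))$. We call $S$ *contradictory* if the ground clauses $\sigma(rest(C))$ are jointly unsatisfiable. In that case $str(S)\in K$.

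For a structure $A$, let $S_A$ consist of all pairs over its elements with $\sigma(in(C))\subseteq A$. By Herbrand's theorem, $A\in K$ iff $S_A$ is contradictory.

We recall the sparse incomparability theorem.

**Theorem 4.** [6] *Let $I\not\to T$ be finite structures over a finite relational signature, and let $d\ge2$. There is a finite $I'$ with $I'\to I$ and $I'\not\to T$, such that no atom of $I'$ repeats an argument and its incidence graph has no cycle of length at most $2d$.*

**Lemma 6.** *Let $S$ be a contradictory system over $V$, and let $A$ be a structure. There are a contradictory system $S'$ over some $V'$ and a map $h:V'\to V$ such that:*

1. *for each $(C,\sigma)\in S'$, the map $\sigma$ is injective and $(C,h\circ\sigma)\in S$;*
2. *every injective homomorphism $A\to str(S')$ sends each block of $A$ into $\sigma(in(C))$ for a single pair $(C,\sigma)\in S'$.*

*Proof.* Represent $S$ by a structure $I$ with an atom $R_C(\sigma(X_1),\dots,\sigma(X_k))$ for each pair whose clause has variables $X_1,\dots,X_k$, where $k\ge1$.

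Let $\alpha$ be an assignment to the nullary predicates that satisfies the variable-free members of $S$. Define a structure $T_\alpha$ whose elements are sets of unary internal predicates. It contains $R_C(c_1,\dots,c_k)$ iff $rest(C)$ is true under $\alpha$ when each $X_i$ has exactly the predicates in $c_i$. Since $S$ is contradictory, $I\not\to T_\alpha$.

Apply Theorem 4 to each $T_\alpha$, with $d=\max(2,|A|)$. Read the disjoint union of the resulting structures as a system, and add the variable-free members of $S$. This system $S'$ is contradictory and satisfies (1).

For (2), assign to each atom of $str(S')$ an *owner*, a pair of $S'$ that produces it. Take a cycle in the incidence graph of $A$. Map it injectively to $str(S')$ and replace the atoms by their owners. This gives a closed walk of length at most $2d$ in the incidence graph of the disjoint union. The edges of the walk form a tree. Since each element on the walk is visited once, the walk leaves it by the edge on which it entered. Hence all atoms on the image of the cycle have the same owner, and (2) follows. □

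A *flag* of $A$ is a pair $(a,\beta)$, where $a$ is an element of the block $\beta$. Put $\pi(a,\beta)=a$. For a connected component $A_0$ of $A$, let $S(A,A_0)$ be the system over the flags of $A$ that consists of all $(C,\sigma)$ satisfying the following conditions.

- (F1) $\pi(\sigma(in(C)))\subseteq A$.
- (F2) There is no block $\beta$ of $A_0$ with a homomorphism $\iota:\beta\to in(C)$ such that $\sigma(\iota(a))=(a,\beta)$ for all elements $a$ of $\beta$.

These systems replace the quantification over all $A'$ by a finite test.

**Lemma 7.** *Let $A\in K$.*

1. *If $A$ is irreducible, each of its blocks is isomorphic to a subset of some $in(C)$.*
2. *$A$ is irreducible iff none of the systems $S(A,A_0)$ is contradictory.*

*Proof.* (1) Apply Lemma 6 to $S_A$ and $A$. The homomorphism $h:str(S')\to A$ has a section. This embeds each block in some $\sigma(in(C))$ with $\sigma$ injective.

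(2) Suppose first that $S(A,A_0)$ is contradictory, and apply Lemma 6 to it and $A$. Then $str(S')\in K$, and $\pi\circ h$ maps $str(S')$ to $A$. Assume that this homomorphism has a section $s$. Say that an element $a$ of $A_0$ *selects* $\beta$ if $h(s(a))=(a,\beta)$.

Some block $\beta$ of $A_0$ is selected by all its elements. Otherwise, we could alternately move from an element to the block it selects, and from that block to an element not selecting it. This would be an infinite walk without backtracking in a finite tree.

By Lemma 6, $s(\beta)\subseteq\sigma(in(C))$ for some $(C,\sigma)\in S'$. Then $\iota=\sigma^{-1}\circ s$ shows that $(C,h\circ\sigma)$ violates (F2), a contradiction. So $A$ is not irreducible.

Conversely, let $h:A'\to A$ have no section over $A$, where $A'\in K$. Then it has no section over some component $A_0$. Root the block tree of $A_0$ at an element. Let $A_\beta$ be the union of $\beta$ and all blocks below it. A child block $\beta$ of $a$ *fails at* $a'\in h^{-1}(a)$ if no section over $A_\beta$ sends $a$ to $a'$.

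We label each element $a'$ of $A'$ by a flag $\lambda(a')=(a,\beta)$ with $a=h(a')$. If $a$ lies outside $A_0$, take any such flag. Otherwise, let $\beta$ be a child block of $a$ that fails at $a'$ if there is one, and the parent block of $a$ if there is none. When $a$ is the root, some child fails, since otherwise the sections for the children would combine into one over $A_0$.

Let $(C,\tau)\in S_{A'}$. We claim that $(C,\lambda\circ\tau)\in S(A,A_0)$. Condition (F1) holds because $\pi\circ\lambda=h$. If $\beta$ and $\iota$ violate (F2), then $s=\tau\circ\iota$ is a section over $\beta$ with $\lambda(s(a))=(a,\beta)$ for all elements $a$ of $\beta$. For each child $a$ of $\beta$, this label says that no child block of $a$ fails at $s(a)$. Hence $s$ extends to a section over $A_\beta$. But for the parent $a$ of $\beta$, the label says that $\beta$ fails at $s(a)$. This contradiction proves the claim.

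A satisfying assignment for $S(A,A_0)$ would now pull back along $\lambda$ to one for $S_{A'}$. Since $A'\in K$, the system $S(A,A_0)$ is contradictory. □

**Lemma 8.** *From a monadic program $B$ one can decide whether $K(B)$ has a minimal member. One can also construct a monadic definite program $B^*$ such that $A\in K(B^*)$ iff a minimal member of $K(B)$ maps to $A$.*

*Proof.* A *shape* is a subset $\beta$ of some $in(C)$ that forms a single block, together with an ordering $X_0,\dots,X_m$ of its variables. There are finitely many shapes. We describe structures with a root, which need not occur in an atom, by terms over the following operations:

- the constant $\circ$ denotes a root with no atoms;
- the binary operation $\oplus$ takes a disjoint union and identifies the two roots;
- the unary operation $\nu$ makes a new isolated element the root;
- for each shape $\beta$, the $m$-ary operation $f_\beta$ takes disjoint structures with roots $r_1,\dots,r_m$, creates a new root $r_0$, and adds a copy of $\beta$ on $r_0,\dots,r_m$.

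A *code* is a term in which no atom is added twice. The added copies are arranged in a forest, so they are exactly the blocks of the structure denoted. By Lemma 7(1), every irreducible structure has a code. It is obtained by rooting the block trees and combining the components with $\nu$ and $\oplus$.

We express irreducibility in monadic second-order logic (MSO) on terms. Each node represents the root of its subterm. Two nodes represent the same element iff they are connected by edges between $\oplus$-nodes and their children. Thus elements, atoms, connected components and the property of being a code are MSO-definable. A flag is given by an $f_\beta$-node and an index $i\le m$, so a set of flags is a tuple of sets of nodes, of fixed length.

Satisfiability of $S_A$ or $S(A,A_0)$ is expressed by choosing truth values for the nullary predicates, and a set of elements or flags for each unary internal predicate. One then checks each clause by quantifying over the values of its variables. Conditions (F1) and (F2) are definable, since there are finitely many shapes and finitely many maps from a shape to the variables of a clause. By Lemma 7(2), we obtain an MSO sentence that defines the codes of irreducible structures.

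Every MSO sentence on finite terms can be effectively translated into an equivalent finite tree automaton [16]. Its emptiness test decides whether a minimal member exists.

The program $B^*$ has a unary predicate for each state of this automaton, and clauses deriving $dom(X)$ for every argument of an input atom. The transitions give the following clauses.

| Transition | Clause |
|---|---|
| $\circ\to q$ | $dom(X)\supset q(X)$ |
| $q_1\oplus q_2\to q$ | $q_1(X)\wedge q_2(X)\supset q(X)$ |
| $\nu(q_1)\to q$ | $dom(X)\wedge q_1(Y)\supset q(X)$ |
| $f_\beta(q_1,\dots,q_m)\to q$ | $\bigwedge\beta\wedge q_1(X_1)\wedge\dots\wedge q_m(X_m)\supset q(X_0)$ |

Finally, add $q(X)\supset g$ for each accepting state $q$.

By induction on terms and on derivations, $q(a)$ follows from $B^*\wedge A$ iff the rooted structure of some term reaching $q$ maps to $A$ with its root sent to $a$. Hence $g$ follows iff an irreducible structure maps to $A$. □

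**Theorem 5 (Decidability).** *For monadic programs, with disjunction allowed, both completeness of CF-induction and the existence of a bridge formula are decidable. The completeness problem for this class is 2NEXPTIME-hard.*

*Proof.* Lemmas 3 and 8 decide the existence of a bridge formula. They also show that completeness is equivalent to $K(B)\subseteq K(B^*)$, which is decidable by Theorem 2(3).

For hardness, take a monadic program $B_1$ with goal $g_1$ and a non-empty structure $Q$, as in Theorem 2(2). Introduce new input predicates $src$, $tgt$ and $r$, new internal predicates $p$ and $p'$, and a new goal $g$. Let $B$ consist of $B_1$, the clause $C_Q\cup\{g\}$, and

$$\begin{gathered}
src(X)\supset p(X),\qquad p(X)\wedge r(X,Y)\supset p'(Y),\\
p'(Y)\wedge r(X,Y)\supset p(X),\qquad g_1\wedge p'(Y)\wedge tgt(Y)\supset g .
\end{gathered}$$

Define

$$W_m=\{src(x_0),tgt(y_m)\}\cup\{r(x_i,y_i):0\le i\le m\}\cup\{r(x_{i+1},y_i):0\le i<m\}.$$

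As in Lemma 2, $W_{j+1}\to W_j$ and $W_j\not\to W_{j+1}$. Write $A^-$ for the part of $A$ over the old input predicates. Then $A\in K(B)$ iff either $Q\to A$, or $A^-\in K(B_1)$ and some $W_j$ maps to $A$.

If $Q$ maps to every member of $K(B_1)$, then $K(B)=\{A:Q\to A\}$, which is founded.

Otherwise, choose $A\in K(B_1)$ with $Q\not\to A$. Then $A+W_0\in K(B)$. Let $D\in K(B)$ map to $A+W_0$. Since $Q\not\to D$, we have $D^-\in K(B_1)$ and $W_j\to D$ for some $j$. The structure $D^-+W_{j+1}$ belongs to $K(B)$ and maps to $D$. A homomorphism back would give $W_j\to W_{j+1}$. Hence no such $D$ is minimal, and $K(B)$ is not founded. Lemma 3 completes the reduction. □

## 5 Related Work

Infinite chains under subsumption are classical [13], and the difficulty of finding minimal explanations in first-order logic was discussed by Marquis [11]. Our contribution is to determine their effect on CF-induction, both for production fields and for individual programs. Lemma 1 follows the outline of the completeness proof in [18], with its assumption made explicit. Later work on inverse subsumption [17] simplifies generalisation from a given intermediate theory. That question is separate from the existence of characteristic clauses.

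The closest results on minimal structures concern homomorphisms to finite targets. Erdős, Pálvölgyi, Tardif and Tardos [5] characterise the antichains that have a finite dual. They also prove that the cores of the minimal members of a regular family of forests form a regular family. Ten Cate, Dalmau, Funk and Lutz [3] show that the existence of a weakly most-general conjunctive query fitting finitely many examples is EXPTIME-complete, and use odd cycles to show that none need exist.

Lemma 8 gives an effective counterpart of the regularity theorem for all monadic disjunctive programs. For these, minimal structures may contain cycles and finite targets need not exist. Theorem 5 also decides whether the minimal members generate the whole class, and Theorem 3 shows that decidability is lost at arity two. We know of no earlier proof of either result.

Several techniques are borrowed. The labelling by flags adapts constructions of duals of trees [12] and of frontiers [2]. The combination of blocks with sparse structures comes from Feder and Vardi [6]. The translation of grammars into Datalog is due to Shmueli [14].

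## 6 Conclusion and Future Work

Under the definitions of [18], a production field $\langle\mathbf L\rangle$ guarantees completeness of CF-induction exactly when its literals have at most one variable. Beyond this class the procedure can fail before generalisation begins. For definite programs, completeness is $\Pi^0_2$-complete, whereas for monadic programs it is decidable even with disjunction. A length condition on subsumption removes the failure, and the γ-operator with anti-instantiation then suffices as intended.

We have not determined the exact complexity of the monadic case, where our lower bound is 2NEXPTIME. It also remains to extend Theorem 1 to production fields that impose conditions on whole clauses, such as mode declarations.
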